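\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\|#1\|_{\Phi}}
\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}

\begin{document}

\title[Graph Pairs and Undecidability]{Undecidability of the Graph Pairs that Guarantee Local Distinguishability of Mixed Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of bipartite product states determines two graphs, which record the orthogonality relations seen by the two parties. We prove that no algorithm can decide whether a given pair of graphs guarantees perfect distinguishability by local operations and classical communication (LOCC), when the states may be mixed and of any finite rank. This holds for one-way LOCC and for two-way LOCC with finitely many rounds. For pure states both problems are coNP-hard. A chordal graph between the sender's graph and the complement of the receiver's graph is known to guarantee one-way distinguishability, and we show by an explicit example that it is not necessary, for pure or for mixed states. We also obtain an undecidable positive completion problem for block matrices of unrestricted block size, whose input is just two graphs. The undecidability proofs are reductions from $\mathrm{MIP}^*=\mathrm{RE}$.
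\end{abstract}

\maketitle

\section{Introduction}

Mutually orthogonal product states can be prepared without entanglement, and yet two separated parties may be unable to tell them apart by local operations and classical communication (LOCC) \cite{bennett}. It is natural to ask how much of this behavior is determined by the orthogonality relations alone. These are recorded by two graphs $G_A$ and $G_B$, one for Alice and one for Bob, in which two states are adjacent when their local components are not orthogonal \cite{kmnp20}.

Kribs, Mintah, Nathanson and Pereira \cite{kmnp23} proved that a graph $G$ is chordal exactly when all sets of pure product states with $G_A\le G\le\overline{G_B}$ are distinguishable by one-way LOCC from Alice to Bob. Their proof rests on the chordal theorems of matrix completion theory \cite{gjsw,ahmr,pps}. A pair $(G_A,G_B)$ therefore guarantees one-way distinguishability if it has a \emph{chordal sandwich}, that is, a chordal graph between $G_A$ and $\overline{G_B}$. They also showed that a sandwich is necessary for a distinguishable set in which Alice's dimension equals the chromatic number of $G_B$. Kim, Kribs, Nathanson, Pereira and Plosker \cite{kknpp} recently began the two-way theory. They ask to what extent graph theory determines distinguishability, and they ask about the pairs of graphs that guarantee it \cite[Questions 1.1 and 2.2]{kknpp}. For one-way LOCC the natural candidate for an answer is the existence of a chordal sandwich, and this equivalence is stated in \cite[Section 3.2]{kknpp} as a reading of the theorem of \cite{kmnp23}.

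We show here that the equivalence is false, and that for mixed states no computable criterion can replace it. Our first result is an explicit pair, in which $G_A$ is a cycle, that guarantees one-way distinguishability and has no chordal sandwich (Theorem~\ref{example}). The theorems of \cite{kmnp23} are not affected by this example. Our main result (Theorem~\ref{main}) converts a Turing machine into a pair of graphs. If the machine runs forever, every set of pure or mixed product states with these graphs is one-way distinguishable. If it halts, some set of product states with these graphs, mixed on Alice's side in general, cannot be perfectly distinguished by any finite LOCC protocol. Unbounded rank is essential for one-way undecidability, since for pure states that problem is decidable. For pure states we prove that the one-way and two-way problems are both coNP-hard.

The hardness comes from nonlocal games, through the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mipre} and an earlier theorem of Ito, Kobayashi and Matsumoto \cite{ikm}. The work in this paper is to encode a game in two unweighted graphs, with no control over the states that represent them.

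Section~2 fixes notation and recalls two duality arguments. Section~3 gives a source of one-way protocols that goes beyond chordality, together with the explicit example. Section~4 builds the graphs of a game and proves distinguishability when the game is hard to win. Section~5 proves indistinguishability when it has a perfect strategy. The main theorem and its applications are in Section~6.

\section{Preliminaries}

All Hilbert spaces are complex and finite-dimensional, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. We write $H\le G$ when $H$ and $G$ are simple graphs on the same vertex set $V$ and every edge of $H$ is an edge of $G$. The subgraph induced on $U$ is $G[U]$, and $N_H[U]$ consists of $U$ and its neighbors in $H$. The graph $G^{(R)}$ is obtained by replacing each vertex with a clique of $R$ copies, the copies of distinct vertices being adjacent exactly when the originals are.

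\begin{defn}
Let $\{\rho_v^A\otimes\rho_v^B\}_{v\in V}$ be a set of product density operators on $\cH_A\otimes\cH_B$. Distinct $v,w$ are adjacent in $G_A$ if $\rho_v^A\rho_w^A\ne0$, and in $G_B$ if $\rho_v^B\rho_w^B\neq0$. The set has \emph{type} $(H,G)$ if $G_A=H$ and $\overline{G_B}=G$.
\end{defn}

The states are mutually orthogonal exactly when $H\le G$, which we always assume. An \emph{LOCC protocol} is a finite tree of local measurements, each chosen in the light of the earlier outcomes. It is \emph{one-way} if Alice measures once and then Bob measures once. Distinguishing always means identifying $v$ with certainty. We say that $(H,G)$ \emph{guarantees} a kind of distinguishability if every set of that type, in any dimensions, has it.

A \emph{representation} of $H$ is a family of subspaces $\cA_v\subseteq\cH_A$ such that $\cA_v\perp\cA_w$ whenever $v\ne w$ are nonadjacent in $H$. The supports of Alice's states are an example. Let $P_U$ be the projection onto $\sum_{v\in U}\cA_v$. An operator is \emph{carried by} $K\subseteq V$ if its range is orthogonal to $\cA_v$ for all $v\notin K$.

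\begin{defn}
The pair $(H,G)$ is \emph{resolvable} if for every representation of $H$ there is a positive operator valued measure (POVM) $\{E_K\}$ on $\cH_A$, indexed by the cliques of $G$, with each $E_K$ carried by $K$.
\end{defn}

Bob can finish a one-way protocol exactly when the states compatible with Alice's outcome form a clique of $G$. So a set of type $(H,G)$ is one-way distinguishable exactly when its Alice supports admit such a POVM; these are the distinguishability sets of \cite{kmnp23}. In particular, resolvable pairs guarantee one-way distinguishability. If $(H,G)$ is resolvable then so is $(H^{(R)},G^{(R)})$, as we see by adding up the subspaces of the copies of each vertex.

Given a representation, call a Hermitian operator $\Phi$ on $\cH_A$ \emph{locally positive} if $X^*\Phi X\ge0$ whenever $X$ is carried by a clique of $G$.

\begin{lem}\label{dual}
If $\tr\Phi\ge0$ for every representation of $H$ and every locally positive $\Phi$, then $(H,G)$ is resolvable.
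\end{lem}

\begin{proof}
The sums $\sum_KE_K$, with $E_K\ge0$ carried by the clique $K$, form a convex cone. It is closed, because the trace of the sum bounds each term. If $I$ were outside this cone, a separating functional would give a locally positive $\Phi$ with $\tr\Phi<0$.
\end{proof}

For locally positive $\Phi$ we write $\phi(X)=\tr(\Phi X)$. If $X$ is carried by a clique, we put $\nm{X}=(\tr X^*\Phi X)^{1/2}$. This number does not depend on the choice of clique. For $X,X'$ carried by a \emph{common} clique and a contraction $Z$, we have
\begin{equation}\label{norms}
\begin{gathered}
\nm{X+X'}\le\nm{X}+\nm{X'},\qquad \nm{XZ}\le\nm{X},\\
\|X^*\Phi X-X'^*\Phi X'\|_1\le\nm{X-X'}\big(\nm{X}+\nm{X'}\big).
\end{gathered}
\end{equation}
Indeed $\nm{X}=\|\Phi_K^{1/2}X\|_2$, where $\Phi_K\ge0$ is the compression of $\Phi$ by $I-P_{V\setminus K}$ and $K$ is the common clique.

A \emph{partial matrix} $Y$ on $G$ consists of $d\times d$ blocks $Y_{vw}=Y_{wv}^*$, given when $v=w$ or $vw$ is an edge of $G$. It is \emph{completable on} a subgraph of $G$ if some positive semidefinite block matrix, indexed by the vertices of that subgraph, agrees with $Y$ on its diagonal and on its edges. Equivalently, there are random vectors $f_v\in\C^d$ with $\E f_vf_w^*=Y_{vw}$ in those positions. A block matrix $M$ has \emph{pattern} $H$ if $M_{vw}=0$ whenever $v\neq w$ are nonadjacent in $H$. In $\tr(MY)$ the missing blocks of $Y$ are taken to be zero. The next duality is standard; compare \cite{ahmr,pps}.

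\begin{lem}\label{completion}
$Y$ is completable on $H$ if and only if $\tr(MY)\ge0$ for every $M\ge0$ with pattern $H$.
\end{lem}

\begin{proof}
Project the positive semidefinite cone onto the matrices with pattern $H$. The image is closed, since the projection preserves the trace. Its dual cone in that space consists of the $M\ge0$ with pattern $H$. Now apply the bipolar theorem.
\end{proof}

\section{Distinguishability Without Chordal Graphs}

In this section and the next, a representation of $H$ and a locally positive $\Phi$ are fixed whenever a pair $(H,G)$ is under discussion. Note that $P_{U\cup U'}=P_U+P_{U'}$ if $U,U'$ are disjoint and no edge of $H$ joins them. We start with a form of the elimination step behind the chordal theorems.

\begin{lem}\label{tile}
Let $U'\subseteq U\subseteq V$, and let $C$ be a union of components of $H[U]$ that contains $U\setminus U'$. Then $P_U-P_{U'}$ is a projection carried by $N_H[C]\setminus U'$. If that set is a clique of $G$, then $\phi(P_U)\ge\phi(P_{U'})$.
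\end{lem}

\begin{proof}
The range of $P_U-P_{U'}$ is orthogonal to $\cA_v$ for $v\in U'$. Since $P_U-P_{U'}=P_C-P_{C\cap U'}\le P_C$, it is also orthogonal to $\cA_v$ for $v\notin N_H[C]$.
\end{proof}

In a graph on a linearly ordered set, call an edge $pq$ with $p<q$ \emph{filled} if $p,q$ are consecutive, or if, recursively, $pz$ and $zq$ are filled edges for some $p<z<q$.

\begin{defn}
A \emph{gadget} consists of graphs $H_0\le G_0$, a partition of their vertices into \emph{layers} $L_0,\dots,L_T$ with $L_T=\{a,a'\}$, and a graph $\Gamma$ on the \emph{nodes} $0,\dots,T$, such that:
\begin{enumerate}
\item each edge of $H_0$ lies in one layer or joins consecutive layers, and each path from $a$ to $a'$ in $H_0$ meets $L_0$;
\item $\Gamma$ contains the edge $0T$ and all edges between consecutive nodes;
\item $L_p\cup L_q$ is a clique of $G_0$ for each edge $pq$ of $\Gamma$.
\end{enumerate}
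We call $L_0$ the \emph{center} and $a,a'$ the \emph{hubs}.
\end{defn}

For $N\ge2$, the \emph{ring of order $N$} is the following pair $(H,G)$. Place $2N$ copies of the gadget in series, so that copy $l$ has hubs $a_{l-1},a_l$ and center $W_l$. Add the edge $a_{2N}a_0$ to both graphs. Then, in $G$ only and for each $1\le j\le N$, add all edges
\begin{itemize}
\item between $W_j$ and $W_{j+N}$;
\item between $W_j$ and the hubs $a_j,\dots,a_{j+N-1}$;
\item between $W_{j+N}$ and the other hubs $a_{j+N},\dots,a_{2N},a_0,\dots,a_{j-1}$.
\end{itemize}
The hubs induce a cycle of length $2N+1$ in $G$, and no vertex is adjacent to all of them.

Within one copy of the gadget, and for $p<q$, define the projections
\[
B_q=P_{L_0\cup\dots\cup L_{q-1}},\qquad A_{pq}=P_{L_{p+1}\cup\dots\cup L_{q-1}},\qquad \Pi_{pq}=B_q-B_p-A_{pq},
\]
where $B_0=0$. By Lemma~\ref{tile}, $\Pi_{pq}$ is carried by $L_p\cup L_q$. We also set
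\[
\Pi=\Pi_{0T},\qquad \epsilon=\phi(B_T),\qquad g_{pq}=(B_p-B_q)\Pi\quad\text{for all nodes }p,q.
\]
Thus $g_{pz}+g_{zq}=g_{pq}$ and $g_{T0}=\Pi$.

\begin{lem}\label{small}
We have $\epsilon\ge0$, and $g_{pq}$ is carried by $L_p\cup L_q$. If $pq$ is a filled edge of $\Gamma$, then $\nm{g_{pq}}\le\sqrt\epsilon$.
\end{lem}

\begin{proof}
Since $B_{q+1}-B_q=\Pi_{q,q+1}$ is carried by a clique, $0=\phi(B_0)\le\dots\le\phi(B_T)=\epsilon$. Let $p<q$. As $A_{pq}\le A_{0T}$ and $A_{0T}\Pi=0$, we have $g_{qp}=\Pi_{pq}\Pi$, which is carried by $L_p\cup L_q$.

If $p<z<q$ form a triangle of $\Gamma$, Lemma~\ref{tile} gives $\phi(A_{pq})\ge\phi(A_{pz})+\phi(A_{zq})$. By induction $\phi(A_{pq})\ge0$ for every filled edge. For such an edge,
\[
\nm{g_{pq}}^2\le\phi(\Pi_{pq})\le\phi(B_q)-\phi(B_p)\le\epsilon.\qedhere
\]
\end{proof}

The ring admits $N$ elimination schemes, each of which is incomplete in two copies of the gadget. The next result says that a bounded loss in those two copies is paid for by the others.

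\begin{thm}\label{ring}
Suppose that $\phi(\Pi)\le N\epsilon$ in every copy of the gadget in the ring of order $N$, for every representation and every locally positive $\Phi$. Then the ring is resolvable.
\end{thm}

\begin{proof}
Write $\Pi_l,\epsilon_l$ for the quantities in copy $l$, and choose $j\le N$ to minimize $\epsilon_j+\epsilon_{j+N}$. Let $U$ consist of all vertices other than the hubs and $W_j\cup W_{j+N}$. Then
\[
\phi(P_U)=\sum_{l=1}^{2N}\epsilon_l-\phi(\Pi_j)-\phi(\Pi_{j+N})\ge\sum_{l=1}^{2N}\epsilon_l-N(\epsilon_j+\epsilon_{j+N})\ge0 .
\]
Add the hubs $a_j,\dots,a_{j+N-1}$ to $U$ one at a time, and apply Lemma~\ref{tile} with $C$ the component of the new hub. Recall that a center separates the two hubs of its gadget. So when $a_l$ is added, the increment is carried by $W_j\cup\{a_l,a_{l+1}\}$, except at the last step, where it is carried by $W_j\cup\{a_l\}\cup W_{j+N}$. These sets are cliques. Add the remaining hubs in cyclic order in the same way, with the two centers exchanged. Finally, $I-P_{V\setminus(W_j\cup W_{j+N})}$ is carried by the clique $W_j\cup W_{j+N}$. Hence $\tr\Phi\ge\phi(P_U)\ge0$, and Lemma~\ref{dual} applies.
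\end{proof}

\subsection{An Example}

A small gadget already separates distinguishability from chordality.

\begin{thm}\label{example}
There is a graph $G\ge C_{253}$ such that $(C_{253},G)$ guarantees one-way distinguishability, although no chordal graph lies between $C_{253}$ and $G$.
\end{thm}

\begin{proof}
Let $H_0$ be the path on $-7,\dots,7$, with $L_p=\{p,-p\}$. Let $\Gamma$ be the path on $0,\dots,7$ together with the edges
\[
03,\ 04,\ 07,\ 37,\ 47,\qquad 14,\ 24,\qquad 35,\ 36,
\]
and let $G_0$ have only the edges that the definition requires. In the ring $(H,G)$ of order $9$, the graph $H$ is a cycle of length $18\cdot14+1=253$.

The edges $34,24,14,04$ and $35,36,37$ are filled, and $\{0,3,4,7\}$ is a clique of $\Gamma$. Since $\Pi=g_{73}+g_{34}+g_{40}$, Lemma~\ref{small} and \eqref{norms} give $\phi(\Pi)=\nm{\Pi}^2\le9\epsilon$. By Theorem~\ref{ring} the pair is resolvable.

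Order $V$ along the long path from $a_0$ to $a_{18}$. In a chordal graph, each edge of a cycle forms a triangle with another vertex of that cycle. So if a chordal sandwich existed, induction would show that $a_0a_{18}$ is a filled edge of $G$. The common neighbors of $a_0$ and $a_{18}$ are all centers. It therefore suffices to show that no filled edge joins a center to a hub or to another center.

Take a shortest such edge, and let $z$ be a vertex that splits it into two filled edges. By minimality $z$ is neither a hub nor a center, so all its neighbors lie in its own gadget. The edge thus joins layers $0$ and $7$ of that gadget, and $z$ lies in layer $3$ or $4$. This makes $03$ or $47$ a filled edge of $\Gamma$. But in each case the two ends have no common neighbor between them.
\end{proof}

\section{Graphs from Nonlocal Games}

A \emph{game} has a set $\mathcal Q$ of $m$ questions, which is the disjoint union of the question sets of its two players, and each question has $k$ possible answers. Put $W=\mathcal Q\times\{1,\dots,k\}$. Distinct elements of $W$ with the same question are \emph{siblings}. The referee draws a pair of questions from a given distribution. Let $\mathcal L\subseteq W\times W$ be the set of losing combinations of questions and answers whose question pair has positive probability. The \emph{value} of the game is the supremum of the winning probability over finite-dimensional entangled strategies.

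By a \emph{perfect strategy of dimension $d$} we mean projections $\{R_i\}_{i\in W}$ on $\C^d$ that sum to $I$ over the answers to each question and satisfy $R_iR_j=0$ for all $(i,j)\in\mathcal L$.

We attach a gadget to the game in three steps.

\smallskip
\noindent\emph{Step 1: the diagram.} Each node of the diagram is \emph{inner} or \emph{outer}. Each edge is \emph{full} or \emph{partial}, and some full edges are called \emph{tight}. A partial edge joins an inner node to an outer node and has a mark in $W$. Edges are full unless we say otherwise.

A \emph{wire} from an edge $(p_0,q_0)$ to an edge $(p_3,q_3)$ has four new nodes $p_1,q_1,p_2,q_2$. It has tight edges $p_\ell p_{\ell+1}$ and $q_\ell q_{\ell+1}$ for $\ell=0,1,2$, and cross edges $p_\ell q_{\ell'}$ for $|\ell-\ell'|\le1$. In a \emph{plain} wire all nodes are outer. In a \emph{$j$-wire} the $p_\ell$ are inner, the $q_\ell$ are outer, and the new cross edges are partial with mark $j$. The diagram consists of the following disjoint \emph{cores} and the wires between them.
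\begin{enumerate}[(a)]
\item The \emph{root} is a triangle on an inner node $0$ and outer nodes $\tau,T$. The edge $0\tau$ is tight.
\item For each $i\in W$ there is a \emph{rectangle}, which is a complete graph on four outer nodes $s,c,t,c'$. Plain wires run from $(s,t)$ and from $(c,c')$ to $(T,\tau)$. The rectangle has a list of \emph{tests}:
\begin{itemize}
\item $(c,t;i)$ and $(s,c';i)$;
\item $(s,c;j)$ and $(c',t;j)$ for each sibling $j$ of $i$;
\item $(s,c;j)$ for each $j$ with $(i,j)\in\mathcal L$.
\end{itemize}
\item For each test $(p,q;j)$ there is a \emph{filter}. It has an inner node $w$, outer nodes $u,u'$, a full edge $uu'$, and partial edges $wu,wu'$ with mark $j$. A plain wire runs from $(u,u')$ to $(p,q)$, and $j$-wires run from $(w,u)$ and from $(w,u')$ to $(0,\tau)$.
\end{enumerate}

\smallskip
\noindent\emph{Step 2: the graph $\Gamma$.} Number the diagram nodes $0,6,12,\dots,T$, beginning and ending with the root nodes of those names and listing all inner nodes first. Let $h$ be the last inner node. The other integers in $[0,T]$ are \emph{auxiliary} nodes, and we call any node inner or outer according as it is at most $h$ or larger than $h$. The \emph{depth} of a node is its distance to the nearest multiple of $6$. When the depth is at most $2$, that multiple is its \emph{anchor}.

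The graph $\Gamma$ contains the full edges of the diagram. It also joins two nodes, at least one of them auxiliary, if their depths differ by at most $1$ and either
\begin{itemize}
\item one of them has depth $3$, or
\item their anchors are equal or are joined by a tight edge.
\end{itemize}

Every tight edge is filled in $\Gamma$. To see this, start at a diagram node $0<z<T$ and move two endpoints outward alternately, one step at a time. This shows that $(z-3,z+3)$ is filled, and it follows that any two nodes of depth $3$ form a filled edge. For a tight edge with ends $p<q$, start with the endpoints $p+3\le q-3$ and move them outward in the same way until they reach $p$ and $q$.

\smallskip
\noindent\emph{Step 3: the layers.} Begin with the vertices $W\cup\{a,a'\}$. Join any two elements of $W$ that have different questions by a path of length $2h+1$. Join each element of $W$ to each of $a,a'$ by a path of length $T$. The paths have disjoint interiors, and their union is $H_0$. Let $L_p$ be the set of vertices at distance $p$ from $W$.

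Each vertex in an inner layer has a unique nearest element of $W$, its \emph{owner}. For an inner node $p$, let $L_p^j$ be the set of vertices of $L_p$ that are not owned by a sibling of $j$. The graph $G_0$ is the union of the cliques $L_p\cup L_q$ for the edges $pq$ of $\Gamma$, and the cliques $L_p^j\cup L_q$ for the partial edges $pq$ with inner end $p$ and mark $j$. This is the \emph{gadget of the game}.

\smallskip
Any representation of a ring built from this gadget supplies measurements for the game in each copy.

\begin{lem}\label{pvm}
There are projections $\{F_i\}_{i\in W}$ that sum to $\Pi$ over the answers to each question, such that $g_{pq}F_j$ is carried by $L_p^j\cup L_q$ whenever $p$ is inner and $q$ is outer.
\end{lem}

\begin{proof}
Let $S_i$ consist of $i$ and the interiors of the paths that end at $i$. The projection $P_{S_i}-P_{S_i\setminus\{i\}}$ lies below $B_T$. It is orthogonal to $A_{0T}$, because the interiors of the other paths have no neighbors in $S_i$. So it lies below $\Pi$. For siblings $i,j$ we have $P_{S_i}P_{S_j}=0$. Let $F_i$ be this projection for the first $k-1$ answers to each question, and give the remainder of $\Pi$ to the last answer. Then
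\begin{equation}\label{sibling}
P_{S_i}F_j=0\qquad\text{whenever $i$ is a sibling of $j$.}
\end{equation}
If $j$ is the last answer, this holds because $F_j$ is orthogonal to both $F_i$ and $A_{0T}$.

By Lemma~\ref{small} it remains to show that $P_{\{v\}}(B_p-B_q)F_j=0$ when $v\in L_p$ is owned by a sibling $i$ of $j$. Since $P_{\{v\}}\le B_q$, we have $P_{\{v\}}B_qF_j=0$ by \eqref{sibling}. Next, $B_p=\sum_{i'}P_{I_{i'}}$, where $I_{i'}$ is the set of vertices in layers below $p$ owned by $i'$. Here $P_{\{v\}}P_{I_{i'}}=0$ for $i'\ne i$, and $P_{I_i}F_j=0$ by \eqref{sibling}.
\end{proof}

In the next proof the filters make each rectangle an approximate parallelogram, and the wires make its diagonals approximately equal. This forces $F_i$ to nearly commute with a density operator, from which we obtain a strategy.

\begin{thm}\label{sound}
Let $0<\eta\le1$, $\theta=\eta/(1000k^4)$ and $N\ge(1+1/\theta)^2$. If the game has value at most $1-\eta$, then the ring of order $N$ built from its gadget is resolvable.
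\end{thm}

\begin{proof}
Work in one copy of the gadget. We claim that $\theta\nm{g_{T\tau}}\le\sqrt\epsilon$. Given this, the identity $\Pi=g_{T\tau}+g_{\tau0}$ in the root yields $\phi(\Pi)\le(1+1/\theta)^2\epsilon$, and Theorem~\ref{ring} completes the proof.

Suppose the claim fails. Rescale $\Phi$ so that $\nm{g_{T\tau}}=1$. By Lemma~\ref{small}, $\nm{g_{pq}}\le\theta$ on every tight edge. Put $\sigma_{pq}=g_{pq}^*\Phi g_{pq}$. Then $\sigma=\sigma_{T\tau}$ is a density operator on the range of $\Pi$.

\smallskip
\noindent\emph{Wires.} At each step of a wire,
\[
g_{p_\ell q_\ell}-g_{p_{\ell+1}q_{\ell+1}}=g_{p_\ell p_{\ell+1}}-g_{q_\ell q_{\ell+1}} .
\]
In a plain wire the four terms are carried by a common clique. In a $j$-wire the same is true after multiplying on the right by $F_j$. Indeed, by Lemmas \ref{small} and \ref{pvm} three of the terms are carried by the clique $L^j_{p_\ell}\cup L^j_{p_{\ell+1}}\cup L_{q_\ell}\cup L_{q_{\ell+1}}$, and hence so is the fourth. Therefore $\nm{g_{p_\ell q_\ell}Z}$ changes by at most $2\theta$ at each step. Here $Z$ is any contraction for a plain wire, and $Z=F_j$ for a $j$-wire.

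In particular $\nm{g_{p_\ell q_\ell}}\le1+6\theta\le2$ along the wires that end at $(T,\tau)$. The last inequality in \eqref{norms} then gives, in every rectangle,
\begin{equation}\label{diagonals}
\|\sigma_{st}-\sigma\|_1\le24\theta,\qquad\|\sigma_{cc'}-\sigma\|_1\le24\theta .
\end{equation}

\smallskip
\noindent\emph{Filters.} Consider a test $(p,q;j)$. Since $0\tau$ is tight, the two $j$-wires give $\nm{g_{wu}F_j}\le7\theta$ and $\nm{g_{wu'}F_j}\le7\theta$. Both operators are carried by the clique $L_w^j\cup L_u\cup L_{u'}$, so $\nm{g_{uu'}F_j}\le14\theta$. The plain wire now gives
\begin{equation}\label{test}
\nm{g_{pq}F_j}\le20\theta .
\end{equation}

\smallskip
\noindent\emph{Rectangles.} In the rectangle of $i$ we have
\begin{align*}
g_{sc}-g_{st}F_i&=g_{sc}(\Pi-F_i)-g_{ct}F_i,\\
g_{sc'}-g_{st}(\Pi-F_i)&=g_{sc'}F_i-g_{c't}(\Pi-F_i).
\end{align*}
All terms are carried by the clique of the rectangle, and $\Pi-F_i$ is the sum of the $F_j$ over the siblings of $i$. By \eqref{test}, each line has seminorm at most $20k\theta$. Let $J=\Pi-2F_i$, a self-adjoint unitary on the range of $\Pi$. Subtracting the two lines gives $\nm{g_{cc'}-g_{st}J}\le40k\theta$. By \eqref{norms} and \eqref{diagonals},
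\[
\|\sigma-J\sigma J\|_1\le160k\theta+48\theta\le208k\theta .
\]
Put $\psi=\sigma^{1/2}$. The Powers--St\o rmer inequality \cite{ps} states that $\|S^{1/2}-S'^{1/2}\|_2^2\le\|S-S'\|_1$ for $S,S'\ge0$. Hence
\begin{equation}\label{commute}
\|\psi F_i-F_i\psi\|_2^2=\tfrac14\|\psi-J\psi J\|_2^2\le52k\theta .
\end{equation}
If $(i,j)\in\mathcal L$, the first of the two lines and the test $(s,c;j)$ give $\nm{g_{st}F_iF_j}\le40k\theta$. Using \eqref{diagonals} and $\theta\le1/6$, we get
\[
\|\psi F_iF_j\|_2^2\le(40k\theta)^2+24\theta\le291k^2\theta .
\]
With \eqref{commute} this yields $\|F_i\psi F_j\|_2^2\le2(52+291)k^2\theta<700k^2\theta$.

\smallskip
Regard $\psi$ as a bipartite unit vector. Let the first player measure with the $F_i$ and the second with the transposes of the $F_j$. Given the questions, the outcome $(i,j)$ has probability $\|F_i\psi F_j\|_2^2$. The players thus lose with probability at most $700k^4\theta<\eta$, contrary to the hypothesis.
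\end{proof}

\section{Partial Matrices and Indistinguishability}

We now turn to obstructions that persist under two-way communication. Call $U\subseteq V$ a \emph{join} if $|U|\le1$ or $\overline G[U]$ is disconnected. Every clique is a join, and any two vertices of a join are at distance at most $2$ in $G[U]$.

The next proof uses the familiar method of showing that one party has only trivial orthogonality-preserving measurements; see \cite{wh}.

\begin{thm}\label{freeze}
Let $H\le G$ have $n$ vertices, and let $r\ge2n^2$ be an odd prime. Suppose that a partial matrix $Y$ on $G$, with $d\times d$ blocks, is completable on $G[U]$ for every join $U$ but is not completable on $H$. Then some set of product states of type $(H^{(r^2)},G^{(r^2)})$ is not distinguishable by any LOCC protocol. Alice's states can be taken of rank $d$, and Bob's states pure.
\end{thm}

\begin{proof}
Lemma~\ref{completion} gives $M\ge0$ with pattern $H$ and $\tr(MY)<0$. After a small perturbation, $M$ is positive definite and $M_{vw}\ne0$ on every edge of $H$. Write $M_{vw}=X_v^*X_w$ with $X_v:\C^d\to\cH_A$. Every copy of $v$ receives the Alice state proportional to $X_vX_v^*$.

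The plane $\mathbb F_r^2$ has $r+1$ lines through the origin. If $S$ is the union of two of them with the origin removed, then $S-S=\mathbb F_r^2$. For each edge $vw$ of $\overline G$ choose two sets $S_{vw},S'_{vw}$ of this form, with all the chosen sets pairwise disjoint. Give each $v$ a space $\mathcal B_v$ with orthonormal basis $\{\ket{v,x}:x\in\mathbb F_r^2\}$. Form $\cH_B$ by orienting each edge $vw$ of $\overline G$ and making the identifications
\[
\ket{v,x}=\ket{w,x}\quad(x\in S_{vw}),\qquad\ket{v,x}=\chi(x)\ket{w,x}\quad(x\in S'_{vw}),
\]
where the $\chi(x)$ are distinct numbers of modulus one. Basis vectors that are not identified are orthogonal. Bob's states for the copies of $v$ are the $r^2$ vectors of the Fourier basis of $\mathcal B_v$.

If $vw$ is an edge of $G$, then $\mathcal B_v\perp\mathcal B_w$. If it is an edge of $\overline G$, each inner product between the two Fourier bases is a nonconstant affine function of the $\chi(x)$. We choose these numbers generically, so that none of these inner products vanishes. The set then has the required type.

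Suppose that a protocol distinguishes the set. Each node of its tree has an accumulated positive operator $\mathsf A\otimes\mathsf B$, and a measurement splits one of the two factors into a sum. At every node the states must still be mutually orthogonal. So for any two different members of the set, with Bob vectors $\beta\in\mathcal B_v$ and $\beta'\in\mathcal B_w$,
\begin{equation}\label{preserve}
M^{\mathsf A}_{vw}\,\bra{\beta}\mathsf B\ket{\beta'}=0,\qquad\text{where } M^{\mathsf A}_{vw}=X_v^*\mathsf AX_w .
\end{equation}
Let $U=\{v:M^{\mathsf A}_{vv}\ne0\}$. Call the node \emph{bad} if $\tr(M^{\mathsf A}Y)<0$ and there is $\lambda>0$ such that the compression of $\mathsf B$ to $\mathcal B_v$ is $\lambda I$ for all $v\in U$. The initial node is bad.

Consider a bad node. If $v,w\in U$ are adjacent in $\overline G$, then $\mathcal B_v\cap\mathcal B_w\neq0$, so $\mathsf B$ has a nonzero matrix element between the two Fourier bases. By \eqref{preserve}, $M^{\mathsf A}_{vw}=0$. Thus $M^{\mathsf A}\ge0$ has pattern $G$ and is supported on $U$. As $\tr(M^{\mathsf A}Y)<0$, the set $U$ is not a join. Hence $\overline G[U]$ is connected and has at least two vertices. In particular more than one state is still possible, so the node is not a leaf.

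If Alice measures next, then by linearity some outcome keeps the trace negative. The set $U$ can only shrink, so that child is bad.

If Bob measures next, let $\mathsf B'$ be his operator at any child. By \eqref{preserve} with $v=w\in U$, its compression to $\mathcal B_v$ is diagonal in the Fourier basis. So $\bra{v,x}\mathsf B'\ket{v,y}=b_v(x-y)$ for some function $b_v$. Let $vw$ be an edge of $\overline G[U]$. Taking $x,y\in S_{vw}$ gives $b_v=b_w$. Taking distinct $x,y\in S'_{vw}$ then gives
\[
b_v(x-y)=\overline{\chi(x)}\chi(y)\,b_v(x-y),
\]
so $b_v$ vanishes away from $0$. By connectedness, $\mathsf B'$ compresses to the same scalar on all $\mathcal B_v$ with $v\in U$. These scalars add up to $\lambda$ over the children, so some child is bad.

Every bad node therefore has a bad child, which is impossible in a finite tree.
\end{proof}

A perfect strategy provides the partial matrix that this theorem needs.

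\begin{thm}\label{complete}
Suppose that the game has a perfect strategy of dimension $d$, and let $(H,G)$ be a ring of any order $N\ge2$ built from its gadget. Then some partial matrix $Y$ on $G$, with $d\times d$ blocks, is completable on $G[U]$ for every join $U$ but is not completable on $H$.
\end{thm}

\begin{proof}
Let $\xi=(\xi_x)_{x\in\mathcal Q}$ be a tuple of independent standard complex Gaussian vectors in $\C^d$. When such a tuple is assigned to a node, the vertices of the corresponding layer receive random vectors by the rule
\[
f_v=\begin{cases}R_i\xi_x&\text{if the layer is inner and $v$ has owner $i=(x,\alpha)$,}\\ \sum_x\xi_x&\text{if the layer is outer.}\end{cases}
\]
The blocks $\E f_vf_w^*$ obtained when $v$ and $w$ use the same tuple will be called the \emph{default} blocks. The default block is $mI$ for two outer vertices, $R_i$ for an outer vertex and a vertex owned by $i$, and $\delta_{ij}R_i$ for vertices owned by $i$ and $j$.

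Let $\zeta$ be one more independent standard Gaussian vector. For a projection $Q$, let $\xi[x,Q]$ be the tuple $\xi$ with $\xi_x$ replaced by $(I-Q)\xi_x+Q\zeta$. It has the same distribution as $\xi$.

\smallskip
\noindent\emph{Definition of $Y$.} Fix a question $x_0$, and assign tuples to each core separately.
\begin{enumerate}[(a)]
\item In the root, assign $\xi$ to $0$ and $\tau$, and $\xi[x_0,I]$ to $T$. The edge $T\tau$ gets the block $(m-1)I$.
\item In the rectangle of $i$, assign to $s,c,c',t$ the tuples $\xi[x_0,Q]$ with $Q=0$, $R_i$, $I-R_i$, $I$ respectively. The edges $st,cc'$ get the block $(m-1)I$. The edges $sc,c't$ get $mI-R_i$, and the edges $ct,sc'$ get $mI-(I-R_i)$. Since the strategy is perfect, the edge of each test $(p,q;j)$ gets a block $mI-Q$, where $Q$ is a projection with $R_jQ=0$.
\item In the filter of that test, assign $\xi$ to $w$ and $u$, and $\xi[y,Q]$ to $u'$, where $y$ is the question of $j$. The edge $uu'$ gets $mI-Q$. The blocks between $L_w^j$ and $L_u\cup L_{u'}$ are the default ones, because $R_jQ=0$ and $L_w^j$ omits the vertices owned by siblings of $j$.
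\end{enumerate}
The \emph{chart} of a core consists of the core and the new nodes of all wires attached to it. Extend the assignment from each core to its chart by copying tuples along the tight edges of these wires. In every chart the two ends of a tight edge then have the same tuple. By (a)--(c), the two charts that share a wire give the same blocks on it.

Every edge of the diagram lies in a chart, so we have defined $Y$ on all edges of $G$ that come from the diagram, in each copy of the gadget. Use the default blocks within each layer, on every edge that meets an auxiliary layer, and between different centers. Between a center and any adjacent hub, use the blocks that (a) gives between $L_0$ and $L_T$. Finally, put $Y_{a_0a_{2N}}=(m-1)I$.

\smallskip
\noindent\emph{Completion on joins.} Distances between nodes will be measured in $\Gamma$ with the partial edges added. Depth changes by at most $1$ along an edge, and adjacent nodes of depth at most $2$ have equal or adjacent anchors. Extend each chart to the auxiliary nodes anchored in it, giving each the tuple of its anchor. An edge of the extended chart with an auxiliary end has the same tuple at both ends. So the extended chart gives a completion of $Y$ on its layers.

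Let $U$ be a join, and suppose first that it contains no hub and no center vertex. Then it lies in one gadget, and its nodes induce a connected graph of diameter at most $2$. If one of them has depth $3$, they are all auxiliary, and we assign $\xi$ to all of them. Otherwise their anchors induce a connected graph of diameter at most $2$ in the diagram. If this set of anchors meets a core, it lies in the chart of that core, because wires have three steps. If it meets no core, it lies within one wire. In both cases an extended chart gives the completion.

Suppose next that $U$ contains a hub or a center vertex. The hubs induce a cycle of length at least $5$, whose complement is connected, and no vertex is adjacent to all hubs. So $U$ omits some hub $a_l$. Each vertex of $U$ lies in a layer at distance at most $2$ from $\{0,T\}$ in its own gadget, and hence in the extended root chart of that gadget. Use the root chart in all gadgets with one common $\xi$, taking the vector $\zeta$ in gadgets $1,\dots,l$ and an independent copy of $\zeta$ in the others. This is consistent at every hub other than $a_l$. It gives the prescribed blocks on all edges of $G[U]$, including $a_0a_{2N}$ when both its ends are in $U$.

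\smallskip
\noindent\emph{No completion on $H$.} Suppose that random vectors $f_v$ complete $Y$ on $H$, and consider one gadget. Every edge of $H_0$ has its default block. Computing $\E\|f_v-f_w\|^2$ along the paths shows that, almost surely, each inner vertex has the vector of its owner, and each outer vertex has the vector of the hub on its path.

The edges between $L_h$ and $L_{h+1}$ now give $\E f_if_a^*=R_i$ for $i\in W$. The edges inside $L_h$ give $\E f_if_j^*=0$ when $i,j$ have different questions. For siblings, $f_i\perp f_j$ almost surely, because $\E f_if_i^*=R_i$ places $f_i$ in the range of $R_i$. Since $\sum_i\tr R_i=md$,
\[
\E\Big\|f_a-\sum_{i\in W}f_i\Big\|^2=md-2md+md=0 .
\]
The same holds for $a'$, so $f_a=f_{a'}$ almost surely. Passing through all the gadgets gives $f_{a_0}=f_{a_{2N}}$. This forces $Y_{a_0a_{2N}}=mI$, a contradiction.
\end{proof}

\section{Undecidability}

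The last two sections combine into a single reduction.

\begin{lem}\label{reduction}
Given a game and a rational $0<\eta\le1$, one can construct a pair of graphs, in time polynomial in the size of the input and $1/\eta$, with the following properties.
\begin{enumerate}
\item If the value is at most $1-\eta$, the pair guarantees one-way distinguishability.
\item If there is a perfect strategy of dimension $d$, some set of that type is not LOCC distinguishable. Its Alice states have rank $d$ and its Bob states are pure.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(H,G)$ be the ring of the least order allowed in Theorem~\ref{sound}. The gadget has $O(|W|^2)$ layers, each with $O(|W|^2)$ vertices, so the number $n$ of vertices is polynomial. Choose a prime $r$ between $2n^2$ and $4n^2$, and output $(H^{(r^2)},G^{(r^2)})$. This pair does not depend on $d$. Part (1) follows from Theorem~\ref{sound}, and part (2) from Theorems \ref{complete} and \ref{freeze}.
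\end{proof}

We use the main theorem of \cite{mipre} in the following form.

\begin{lem}[\cite{mipre}]\label{mip}
There is an algorithm that converts a Turing machine into a game. If the machine halts on the empty input, the game has a perfect strategy of some finite dimension. Otherwise its value is at most $1/2$.
\end{lem}

In the halting case, \cite[Section 1.2 and Definition 5.11]{mipre} provides a finite-dimensional strategy of value $1$ that is projective and consistent. Consistency means that each measurement operator has the same effect on the shared state from either side. Restricting the measurements to the support of the reduced state gives a perfect strategy in our sense.

\begin{thm}\label{main}
There is an algorithm that converts a Turing machine into a pair of graphs $H\le G$ such that:
\begin{enumerate}
\item if the machine does not halt, every set of pure or mixed product states with $G_A=H$ and $\overline{G_B}=G$ is distinguishable by one-way LOCC from Alice to Bob;
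\item if the machine halts, some set of possibly mixed product states with these graphs is not distinguishable by any finite two-way LOCC protocol.
\end{enumerate}
Hence, for mixed product states of unrestricted rank, it is undecidable whether a pair guarantees one-way distinguishability, and undecidable whether it guarantees LOCC distinguishability. The one-way problem is $\mathrm{coRE}$-complete.
\end{thm}

\begin{proof}
Apply Lemma~\ref{reduction} with $\eta=1/2$ to the game of Lemma~\ref{mip}. It remains to show that the failure of the one-way guarantee is recursively enumerable. Bob states with graph $\overline G$ always exist. So failure means that, in some dimension, there are Alice states with graph $H$ that admit no POVM carried by the cliques of $G$. For each fixed dimension this is a first-order sentence over the reals, which can be decided by Tarski's theorem \cite{tarski}.
\end{proof}

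\subsection{Applications}

For pure states Alice's dimension can be taken to be at most $|V|$, so the one-way problem is decidable by the argument just given. The reduction still limits the form that a graph criterion can take.

\begin{cor}
It is $\mathrm{coNP}$-hard to decide whether every set of pure product states of a given type is one-way distinguishable. The same holds for LOCC distinguishability. Unless $\mathrm{NP}=\mathrm{coNP}$, neither property is equivalent to the existence of a certificate of polynomial size that can be checked in polynomial time.
\end{cor}

\begin{proof}
By \cite[Corollary 3]{ikm}, given a game with four answers per question and an integer $b$ in unary, it is NP-hard to distinguish classical value $1$ from entangled value at most $1-1/b$. In the first case a deterministic winning strategy is a perfect strategy of dimension $1$. Apply Lemma~\ref{reduction} with $\eta=1/b$.
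\end{proof}

The ranks of the states in Theorem~\ref{main} cannot be bounded effectively.

\begin{cor}
There is no computable function $d(n)$ such that every pair on $n$ vertices that fails to guarantee one-way distinguishability already fails for Alice states of rank at most $d(n)$.
\end{cor}

\begin{proof}
Such states span at most $n\,d(n)$ dimensions, so Tarski's theorem would decide the one-way problem.
\end{proof}

Finally we return to matrix completions. When $H=G$, each of the two properties below is equivalent to chordality \cite{gjsw,ahmr,pps}.

\begin{cor}
Each of the following properties of a pair $H\le G$ is undecidable.
\begin{enumerate}
\item For every block size, every positive semidefinite block matrix with pattern $H$ is a sum of positive semidefinite matrices supported on cliques of $G$.
\item For every block size, every partial matrix on $G$ that is positive semidefinite on each clique is completable on $H$.
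\end{enumerate}
\end{cor}

\begin{proof}
Resolvability implies (1). Indeed, if $M_{vw}=X_v^*X_w$, then the ranges of the $X_v$ represent $H$, and the matrices $[X_v^*E_KX_w]_{v,w}$ decompose $M$. Property (1) implies (2) by Lemma~\ref{completion}. Now take the ring of Theorem~\ref{sound} for the game of Lemma~\ref{mip}, with $\eta=1/2$. It is resolvable if the machine does not halt, and it fails (2) by Theorem~\ref{complete} if the machine halts.
\end{proof}

\section{Conclusions and Future Work}

Chordality describes the one-way guarantee completely when $G_A=\overline{G_B}$. We have seen that once states may be orthogonal on both sides, there are one-way guarantees that no chordal graph explains. For mixed states, neither the one-way nor the finite two-way guarantee has a computable description.

Several questions remain. We do not know the exact complexity of the one-way problem for pure states, or whether the two-way problem for pure states is decidable. Theorem~\ref{freeze} treats exact discrimination by finite protocols, and it would be useful to extend it to protocols with vanishing error. It would also be interesting to find natural classes of pairs for which a chordal sandwich is necessary. By Theorem~\ref{example}, the pairs in which Alice's graph is a cycle do not form such a class.

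\end{document}
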